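# Adaptive Weights for Sparse Recovery of Random Signals from Arbitrary Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for weighted sparse recovery usually assume that the sensing matrix is random, incoherent or a restricted isometry. We show that random signals need none of these assumptions if the weights are computed adaptively from the measurements. Let $x$ have independent entries with known finite-valued laws and at most $k$ nonzero entries on average, and let $n$ bound the dimension and the number of possible (position, value) pairs. For every real matrix $A$ and every fixed integer $t\ge1$, we give an algorithm with the following guarantees, each holding with probability 0.99 for some $r=O(k^{1+1/t}\log^4 n)$. It recovers $x$ from $Ax$ whenever every $2r$ columns are linearly independent. Under Gaussian noise of known variance $\sigma^2$, it estimates $Ax$ with squared error at most $\sigma^2r$, with no hypothesis on $A$. The number of exact arithmetic operations is polynomial, with exponent $O(t)$, and does not depend on the conditioning of $A$. A simpler algorithm gives exact recovery for unknown real amplitudes in a known range, with $k^2$ in place of $k^{1+1/t}$, up to logarithms.

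## 1 Introduction

Weights are the standard way to tell a compressed sensing algorithm which atoms are likely to occur. In his study of Iterative Hard Weighted Thresholding, Jo [1] asks how to compute weights under which signals drawn from a given distribution are recovered with high probability. For Gaussian matrices this question is studied in [3, 4, 5, 6]. The guarantees in [1, 2] assume a weighted Restricted Isometry Property (RIP).

In many applications the matrix $A\in\mathbb R^{m\times N}$ is prescribed and has no such property. An $s$-sparse vector is still determined by $Ax$ if every $2s$ columns are linearly independent. This condition is very weak. For $m\ge 2s$ it holds almost surely after an arbitrarily small Gaussian perturbation of any matrix. However, finding sparse solutions is NP-hard in the worst case [7], and the classical results for random supports require small coherence [8, 9].

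The closest earlier work is that of Chandrasekaran, Meka and Stavropoulos [10], which follows work on preconditioning such as [11]. For worst-case matrices of at most exponential condition number and a random support, they reach normalized prediction error $\varepsilon$ in polynomial time from $\mathrm{poly}(k,\log N,1/\varepsilon)$ measurements. They do not need a known law for the coefficients, so our main theorem does not contain theirs. To our knowledge, neither exact recovery at polynomial sparsity nor a prediction error of nearly optimal order $\sigma^2k$ was known to be efficiently attainable for arbitrary matrices.

Our contributions are the following.

1. For independent entries with known finite-valued laws, we obtain exact recovery from linear independence alone, at level $k^{1+1/t}$ times logarithms (Theorem 3.1). The cost is polynomial for fixed $t$. Taking $t=\lceil\log 2k\rceil$ gives level $O(k\log^9 n)$ at quasi-polynomial cost.
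2. For the same signals and every matrix, the algorithm finds a representation of $Ax$ with that many atoms. Under Gaussian noise, its squared prediction error is $\sigma^2$ times that level.
3. If only upper bounds on the support probabilities and a range for the amplitudes are known, we obtain noiseless exact recovery at level $k^2$ times logarithms (Theorem 4.1).

Throughout, we count exact real arithmetic operations, evaluations of elementary functions and draws of standard random variables. We make no claim of practical efficiency.

Section 2 introduces weighted clusters of atoms and proves two lemmas about them. Section 3 presents the main algorithm and its guarantee. Section 4 treats unknown amplitudes.

## 2 Weighted Clusters

Let the columns of $A$ be indexed by a finite set $\Omega$. Fix an integer $t\ge1$ and numbers $L\ge2$, $\sigma\ge0$. A *cluster* is a nonzero vector $z\in\mathbb N^\Omega$, where $\mathbb N=\{0,1,\dots\}$. Its size is $|z|=\sum_j z_j$. Let $\mathcal Z$ be the set of clusters of size at most $t$.

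An *intensity* $c\in[0,\infty)^{\mathcal Z}$ defines a random signal
$$X=\sum_{z\in\mathcal Z}\nu_z z,\qquad \nu_z\sim\mathrm{Poisson}(c_z)\text{ independent},$$
with mean $\bar X=\sum_z c_zz$. Let $e\sim N(\mu,\sigma^2I)$ be independent of $X$, and put $y=AX+e$. We write $\rho=\rho_{c,\mu}$ for the law of $(X,e)$.

Let $T_z$ translate a signed measure by $z$ in the variable $X$, and let $\|\cdot\|_{TV}$ be the total variation norm. Comparing generating functions gives
$$\rho_{c',\mu}=\exp\Big(\sum_z(c'_z-c_z)(T_z-I)\Big)\rho_{c,\mu}.\tag{1}$$
The identity $\mathbb E[\nu F(\nu)]=c\,\mathbb EF(\nu+1)$ for $\nu\sim\mathrm{Poisson}(c)$, a case of the Mecke formula [16], gives
$$(X-\bar X)\rho=\sum_z c_z\,z\,(T_z-I)\rho.\tag{2}$$

**Definition 2.1.** The *weights* of $c$ are $w_z=L^{|z|}c_z$. Put $\Sigma=\sum_z w_z(Az)(Az)^T$. Choose a square matrix $B$ with $B^TB=(\Sigma+\sigma^2I)^+$, where $+$ denotes the pseudoinverse. Define
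$$\beta_z=BAz,\qquad Y=B(y-A\bar X-\mu),\qquad d=\sum_z w_z\|\beta_z\|^2,\qquad S=\sum_z w_z\|\beta_z\|.$$

Here a large weight marks a likely cluster, which is opposite to the convention of [1, 2]. Since $B(\Sigma+\sigma^2I)B^T$ is an orthogonal projection,
$$\sum_z w_z\beta_z\beta_z^T+\sigma^2BB^T\preceq I.\tag{3}$$
The number $d=\operatorname{tr}[\Sigma(\Sigma+\sigma^2I)^+]$ is an effective dimension. It equals the rank of $\Sigma$ when $\sigma=0$.

**Lemma 2.2.** *With the last term absent when $\sigma=0$,*
$$(\|Y\|^2-\mathbb E\|Y\|^2)\rho=\sum_z c_z(T_z-I)\big[(\langle\beta_z,Y\rangle+\|\beta_z\|^2)\rho\big]-\operatorname{div}_e(\sigma^2B^TY\rho).$$

*Proof.* By (2) and the form of the Gaussian density,
$$Y\rho=\sum_z c_z\beta_z(T_z-I)\rho-\sigma^2B\nabla_e\rho.$$
Take the inner product with $Y$. Then use
$$Y\,T_z\rho=T_z[(Y+\beta_z)\rho],\qquad \langle B^TY,\nabla_e\rho\rangle=\operatorname{div}_e(B^TY\rho)-\operatorname{tr}(B^TB)\rho,$$
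and $\mathbb E\|Y\|^2=\sum_z c_z\|\beta_z\|^2+\sigma^2\operatorname{tr}(B^TB)$. ∎

When $f\ge0$, the measure $(T_u-I)[f(Y)\rho]$ describes the effect of adding $u$ to the signal at rate $f(Y)$. Anyone who knows $y$ can perform this operation, by adding $Au$ to $y$. The rates $\langle\beta_z,Y\rangle$ in Lemma 2.2 may be very negative. The next lemma replaces them by bounded rates on larger clusters.

**Lemma 2.3.** *Let $\Lambda\ge1$ satisfy $e^{\Lambda/2}\ge L^{t+1}$. For $u\in\mathcal Z$ there are explicit numbers $\bar f_u\ge0$ and functions $f_u:\mathbb R^m\to[-\bar f_u,\bar f_u]$, not depending on $y$, such that:*

*(a) $\sum_u L^{|u|}\bar f_u\le5\Lambda S$;*

*(b) $\bar f_u=0$ unless $u$ is a sum of clusters in the support of $c$;*

*(c)* $\displaystyle\Big\|\frac12\sum_z c_z(T_z-I)[\langle\beta_z,Y\rangle\rho]-\sum_u(T_u-I)[f_u(Y)\rho]\Big\|_{TV}\le26\Lambda SL^{-t-1}.$

*Proof.* Fix $z$ with $c_z\beta_z\ne0$. Put
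$$U=\langle\beta_z,Y\rangle/\|\beta_z\|,\qquad K_v=\langle\beta_z,BAv\rangle/\|\beta_z\|\quad(v\in\mathbb N^\Omega).$$
Then $U$ is $\sum_v(\nu_v-c_v)K_v$ plus an independent centered Gaussian. By (3), $\mathbb EU^2\le1$ and $\sum_v w_vK_v^2\le1$.

Let $[\,\cdot\,]_s$ denote clipping to $[-s,s]$. For $b=1,2,4,\dots$ put $\varphi_b=[\,\cdot\,]_{2b\Lambda}-[\,\cdot\,]_{b\Lambda}$. Then $U=[U]_\Lambda+\sum_b\varphi_b(U)$. Each $\varphi_b$ is bounded by $b\Lambda$ and vanishes on $[-b\Lambda,b\Lambda]$.

Let $\Gamma_b=\{v\in\mathcal Z:c_v>0,\ |K_v|>b\}$, and let $E_b$ be the event that $\nu_v=0$ for all $v\in\Gamma_b$. On $E_b$ we have $U=U'-\sum_{\Gamma_b}c_vK_v$, where $U'$ is $U$ with the terms from $\Gamma_b$ omitted. The subtracted sum is at most $1/b$ in absolute value. Since $e^s-1-s\le s^2$ for $|s|\le1$, we have $\mathbb Ee^{\pm U'/b}\le e$. The Chernoff and Chebyshev inequalities give
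$$\mathbb P(E_b,\ |U|>b\Lambda)\le\min\{2e^{2-\Lambda},(b\Lambda)^{-2}\}.$$
Summing two geometric series,
$$\sum_b\mathbb E\big[|\varphi_b(U)|\mathbf 1_{E_b}\big]\le4\sqrt{2e^{2-\Lambda}}\le16e^{-\Lambda/2}.\tag{4}$$

By (1), the measure $\mathbb P(E_b,\,(X,e)\in\cdot\,)$ equals $\exp(-\sum_{\Gamma_b}c_vT_v)\rho$. Expand
$$I-\exp\Big(-\sum_{v\in\Gamma_b}c_vT_v\Big)=\sum_{v\ne0}\alpha_b(v)T_v.$$
The factor $L^{|v|}$ is multiplicative and $\sum_{\Gamma_b}w_v\le b^{-2}$. Hence
$$\sum_v L^{|v|}|\alpha_b(v)|\le e^{b^{-2}}-1\le2b^{-2}.$$
Define functions of $Y$ by
$$F_{z,0}=[U]_\Lambda,\qquad F_{z,v}=\sum_b\alpha_b(v)\varphi_b(U+K_v)\quad(v\neq0).$$
They are bounded by $\bar F_{z,0}=\Lambda$ and $\bar F_{z,v}=\sum_b b\Lambda|\alpha_b(v)|$. Split each $\varphi_b(U)\rho$ according to whether $E_b$ occurs. Using (4) and $\varphi_b(U)T_v\rho=T_v[\varphi_b(U+K_v)\rho]$, we obtain
$$\Big\|U\rho-\sum_vT_v[F_{z,v}\rho]\Big\|_{TV}\le16e^{-\Lambda/2},\qquad\sum_vL^{|v|}\bar F_{z,v}\le5\Lambda.\tag{5}$$

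Now $(T_z-I)T_v=(T_{z+v}-I)-(T_v-I)$. For every cluster $u$ we therefore set
$$f_u=\tfrac12\sum_z c_z\|\beta_z\|(F_{z,u-z}-F_{z,u}),\qquad \bar f_u=\tfrac12\sum_z c_z\|\beta_z\|(\bar F_{z,u-z}+\bar F_{z,u}),$$
where terms with $u-z\notin\mathbb N^\Omega$ are zero. Property (b) is immediate. By (5), property (a) holds even when the sum runs over clusters of all sizes.

If all sizes are kept, the error in (c) is at most $16e^{-\Lambda/2}S$. Dropping the terms with $|u|>t$ adds at most $2\sum_{|u|>t}\bar f_u\le10\Lambda SL^{-t-1}$. ∎

## 3 Iterative Reweighting: Known Distributions

### 3.1 Intuition and Background

Iterative hard thresholding correlates the measurements with the columns, and the RIP makes these correlations informative. Without the RIP, we can whiten the columns with respect to the current weights, as in Definition 2.1. We then raise the weights of well-correlated columns and repeat. Sparse Bayesian learning [14] follows a similar pattern.

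The difficulty is that the new weights depend on the signal. Conditionally on them, the signal is no longer random in any evident sense, and its atoms may cancel in the new geometry.

We therefore let the weights see only a very noisy observation of $Y$ at each step. This is a form of Eldan's stochastic localization with inverse-covariance control [12, 13]. The use of noise to limit adaptivity is also familiar from [15]. To second order, one observation multiplies the law of the signal by
$$\exp\big(\langle\theta,Y\rangle-\tfrac\eta2\|Y\|^2\big).$$
The linear term only changes the intensities. The quadratic term makes the atoms dependent.

The main idea is to cancel this dependence by *planting* further atoms in the signal. Lemma 2.2 identifies the required rates, and Lemma 2.3 lets us make them nonnegative at small cost. The enlarged signal stays close to a Poisson signal with known intensity, while the weights concentrate on a set of low effective dimension.

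### 3.2 Extension to Arbitrary Matrices

Suppose that $x_1,\dots,x_N$ are independent, with known laws supported on finite sets. Put $p_j=\mathbb P(x_j\ne0)$. Let $n\ge\max\{2,N\}$ bound the number of pairs $(j,a)$ with $a\neq0$ and $\mathbb P(x_j=a)>0$. Let $\max\{1,\sum_jp_j\}\le k\le n$. We observe $y=Ax+e$, where $e\sim N(0,\sigma^2I)$ is independent of $x$ and $\sigma\ge0$ is known.

Given $t\ge1$ and $0<\gamma<1/2$, set
$$L=2(k/\gamma)^{1/t},\quad M=60Lk/\gamma,\quad\Lambda=6t\log(n/\gamma),\quad r_0=10^8\Lambda^4M,\quad\eta=e^{-C_1\Lambda},$$
where $C_1$ is a sufficiently large absolute constant.

**Preprocessing.** Call $j$ *heavy* if $p_j>1/(4L)$. There are at most $4Lk$ heavy indices. Project the measurements onto the orthogonal complement of the heavy columns, and then onto the span of the remaining projected columns. We may thus assume that there are no heavy indices and that $m\le n$.

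Let $\Omega$ be the set of remaining pairs $(j,a)$, and assign to $(j,a)$ the $j$th column multiplied by $a$. We again call the resulting matrix $A$. The signal becomes a vector $X^0\in\{0,1\}^\Omega$. Since $|\mathcal Z|\le n^{2t}$, our parameters satisfy
$$e^{\Lambda/2}\ge L^{t+1},\qquad e^\Lambda\ge\max\{2M,\ m,\ t^2|\mathcal Z|/\gamma\}.\tag{6}$$

**Initialization.** The law of $X^0$ is proportional to $\prod_j(I+Q_j)\delta_0$, where
$$Q_j=\sum_{a\ne0}\frac{\mathbb P(x_j=a)}{1-p_j}\,T_{(j,a)}$$
and $T_{(j,a)}$ translates by the corresponding unit vector. Write
$$\sum_j\sum_{i\text{ odd}}Q_j^i/i=\sum_z c^{\rm o}_zT_z,\qquad\sum_j\sum_{i\ge2\text{ even}}Q_j^i/i=\sum_z c^{\rm e}_zT_z.$$
By the series for $\log(I+Q_j)$, adding an independent Poisson signal of intensity $c^{\rm e}$ to $X^0$ gives a Poisson signal of intensity $c^{\rm o}$. Moreover,
$$\sum_zL^{|z|}(c^{\rm o}_z+c^{\rm e}_z)=-\sum_j\log\Big(1-\frac{Lp_j}{1-p_j}\Big)\le2Lk.\tag{7}$$
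Clusters outside $\mathcal Z$ thus have total intensity at most $2kL^{-t}\le\gamma$. We discard them from both $c^{\rm o}$ and $c^{\rm e}$.

Draw a Poisson signal $P$ of intensity $c^{\rm e}$ and add $AP$ to $y$. The law of $(X^0+P,e)$ is then within $2\gamma$ of $\rho_{c^{\rm o},0}$.

**Hard thresholding.** Let $\mathcal L(c)$ be the set of $z\in\mathcal Z$ that are sums of one or more clusters $v$ with $c_v\ge e^{-\Lambda}$. Let $H(c)$ agree with $c$ on $\mathcal L(c)$ and vanish elsewhere.

**The iteration.** Start from $c=H(c^{\rm o})$ and $\mu=0$. Repeat the following steps, declaring failure after $\lceil1/\eta\rceil$ repetitions.

1. Compute the quantities in Definition 2.1. If $\sum_zw_z>M$, fail. Otherwise, if $d\le r_0$, stop.
2. Draw $\theta\in\{\pm\sqrt\eta\}^m$ with probability proportional to $e^{\langle\theta,Y\rangle}$. Its coordinates are independent given $Y$.
3. Add $\frac\eta2\sigma^2B^TY$ to $y$, and recompute $Y$.
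4. Select at most one cluster, choosing $u$ with probability $\eta(\bar f_u+f_u(Y))$. If $u$ is selected, add $u$ to $P$ and $Au$ to $y$.
5. Replace $(c,\mu)$ by $(H(c'),\mu')$, where
$$c'_z=c_z\Big(e^{\langle\theta,\beta_z\rangle}-\frac\eta2\|\beta_z\|^2\Big)+\eta\bar f_z,\qquad\mu'=\mu+\sigma^2B^T\theta.$$

We regard Step 3 as a change of the noise $e$. Then $y=AX+e$ at all times, with $X=X^0+P$. The pair $(c,\mu)$ depends only on the vectors $\theta$ drawn so far.

**Output.** If $\sigma>0$, put
$$\hat X=\bar X+\sum_zw_z\langle\beta_z,Y\rangle z.$$
If $\sigma=0$, select a basis from the vectors $Az$ with $c_z>0$. Let $\hat X$ be a linear combination of the corresponding clusters with $A\hat X=y$, and fail if there is none.

In both cases put $\hat x_j=\sum_a a\,(\hat X-P)_{(j,a)}$ for the indices that are not heavy. Fit the heavy coordinates by least squares to the residual of the original measurements.

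### 3.3 Performance Guarantees

**Theorem 3.1.** *Let $A\in\mathbb R^{m\times N}$ be arbitrary. Let $x$ have independent entries with known finite-valued laws, and let $k,n,y,\sigma$ be as in Section 3.2. For an integer $t\ge1$ and $0<\gamma<1/2$, put*
$$r=C\gamma^{-3}\,t^5\,k^{1+1/t}\log^4(n/\gamma),$$
*where $C$ is an absolute constant. The algorithm above, run with a sufficiently small constant multiple of $\gamma$, uses $\mathrm{poly}(m)(n/\gamma)^{O(t)}$ operations. With probability at least $1-\gamma$ over the signal, the noise and the algorithm:*

*(a) $\|A(\hat x-x)\|^2\le\sigma^2r$;*

*(b) if $\sigma=0$, then $A\hat x=y$ and $\|\hat x\|_0\le r$;*

*(c) if $\sigma=0$ and every set of at most $2r$ columns of $A$ is linearly independent, then $\hat x=x$.*

The dependence on $k$ in (a) and (b) cannot be better than linear. For $A=I$, any representation needs $\|x\|_0$ atoms. If also $x_j\in\{0,\sigma\}$ and $p_j\le1/2$, every estimator has expected squared error at least a constant times $\sigma^2\sum_jp_j$.

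In the proof, $O_*(s)$ denotes a quantity bounded by $e^{C\Lambda}s$, with $C$ absolute and independent of $C_1$. For measures, the bound refers to $\|\cdot\|_{TV}$.

We first record two properties of the thresholding step. By (3), $w_v\|\beta_v\|^2\le1$ for every $v$. Since $\beta_z$ is additive in $z$,
$$\|\beta_z\|\le te^{\Lambda/2}\qquad(z\in\mathcal L(c)).\tag{8}$$
For large $C_1$, it follows that $c'\ge0$ and that the probabilities in Step 4 sum to at most one. Only $O(\Lambda)$ of the sets $\Gamma_b$ are nonempty, and only coefficients $\alpha_b(v)$ with $|v|\le t$ are needed. This gives the operation count.

Next, $\mathcal L(c)$ is closed under sums of size at most $t$. By Lemma 2.3(b), it contains the support of $c'$. Hence $\mathcal L(c')\subseteq\mathcal L(c)$, and each cluster is deleted at most once. Its intensity at deletion is below $e^{-\Lambda}$. Therefore
$$\text{the total intensity deleted by }H\text{ during a run is at most }|\mathcal Z|e^{-\Lambda}\le\gamma.\tag{9}$$

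#### 3.3.1 Performance Guarantees: One Iteration

**Lemma 3.2.** *Suppose that $c=H(c)$, $\sum_zw_z\le M$ and $(X,e)\sim\rho=\rho_{c,\mu}$. Then each value of $\theta$ has probability $2^{-m}(1+O_*(\eta))$. Conditionally on $\theta$, the law of $(X,e)$ after Step 4 is within*
$$26\eta\Lambda SL^{-t-1}+O_*(\eta^{3/2})$$
*of $\rho_{c',\mu'}$.*

*Proof.* Let $\rho^\theta$ be the probability measure proportional to $e^{\langle\theta,Y\rangle}\rho$. It equals $\rho_{c^\theta,\mu'}$ with $c^\theta_z=c_ze^{\langle\theta,\beta_z\rangle}$. By (6) and (8),
$$\log\mathbb Ee^{\langle\theta,Y\rangle}=\sum_zc_z\big(e^{\langle\theta,\beta_z\rangle}-1-\langle\theta,\beta_z\rangle\big)+\tfrac12\sigma^2\|B^T\theta\|^2=O_*(\eta).$$
The same bound holds for $2\theta$, so
$$\|d\rho^\theta/d\rho-1\|_{L^2(\rho)}=O_*(\sqrt\eta).\tag{10}$$
Put $Y_0=BA(X-\bar X)$. Moments of $Y$ and $Y_0$ of any fixed order are $O_*(1)$ under both measures.

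*Step 2.* The likelihood of $\theta$ is $2^{-m}e^{\langle\theta,Y\rangle}/\prod_i\cosh(\sqrt\eta Y_i)$. The product lies between $1+\eta\|Y\|^2/2$ and $e^{\eta\|Y\|^2/2}$. Its reciprocal therefore differs from $1-\eta\|Y\|^2/2$ by at most $\eta^2\|Y\|^4$. This proves the first assertion. Together with (10), it shows that the conditional law is
$$\rho^\theta-\frac\eta2(\|Y\|^2-\mathbb E\|Y\|^2)\rho+O_*(\eta^{3/2}).\tag{11}$$

*Step 3.* This step does nothing if $\sigma=0$. Otherwise fix $X$ and use the variable $g=(e-\mu)/\sigma$. The step is the map $g\mapsto g+\eta V(g)$, where $V=\frac12\sigma B^TY$. The field $V$ is affine. Its linear part lies between $0$ and $I$, and its constant part has norm at most $\|Y_0\|$.

For fixed $X$, each explicit term of (11) has a density in $g$ that is a polynomial of degree at most two times a Gaussian density. That Gaussian has covariance $I$ and mean of norm at most one. Push such a density forward by $g\mapsto g+sV(g)$, for $0\le s\le1$. The result has the same form, with covariance between $I$ and $4I$. Its first two derivatives in $s$ are again polynomials times that Gaussian, with $L^1$ norm at most $O_*(1)(1+\|Y_0\|)^C$.

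Taylor's theorem, averaged over $X$, shows that Step 3 adds
$$-\frac\eta2\operatorname{div}_e(\sigma^2B^TY\rho^\theta)+O_*(\eta^2)$$
to the explicit terms. It does not enlarge the remainder. Since
$$\operatorname{div}_g(V\rho^\theta)=\big(\operatorname{div}V-\langle V,g-\sigma B^T\theta\rangle\big)\rho^\theta,$$
(10) lets us replace $\rho^\theta$ by $\rho$ in the added term, at a cost of $O_*(\eta^{3/2})$. By Lemma 2.2, the law is now
$$\rho^\theta-\frac\eta2\sum_zc_z(T_z-I)\big[(\langle\beta_z,Y\rangle+\|\beta_z\|^2)\rho\big]+O_*(\eta^{3/2}).\tag{12}$$

*Step 4.* This step sends a measure $\kappa$ to $\kappa+\eta\sum_u(T_u-I)[(\bar f_u+f_u(Y))\kappa]$. The measure (12) is $\rho+O_*(\sqrt\eta)$, and the rates are uniformly $O_*(1)$. By Lemma 2.3(c), the terms containing $f_u$ cancel those containing $\langle\beta_z,Y\rangle$. Up to the stated error, we are left with
$$\rho^\theta+\eta\sum_z\Big(\bar f_z-\frac12c_z\|\beta_z\|^2\Big)(T_z-I)\rho=\rho^\theta+\sum_z(c'_z-c^\theta_z)(T_z-I)\rho.$$
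By (1) and (10), this is $\rho_{c',\mu'}+O_*(\eta^{3/2})$. ∎

#### 3.3.2 Performance Guarantees: Termination

Define the *ideal chain* on pairs $(c,\mu)$ as follows. It has the same initial state, stopping rules and Step 5 as the algorithm. At each iteration, $\theta$ is drawn from the law it would have if $(X,e)\sim\rho_{c,\mu}$ exactly.

**Lemma 3.3.** *The ideal chain fails with probability at most $2\gamma$. Summing over its completed iterations, $\mathbb E\sum\eta d\le1000\Lambda Lk$.*

*Proof.* Put $\phi(s)=(s+e^{-2\Lambda})^{1-1/\Lambda}$ and $\Phi=\sum_{z\in\mathcal Z}\phi(w_z)$. On $[0,\infty)$ we have $0\le\phi'\le e^2$, while $\phi''$ is negative and $\phi'',\phi'''=O_*(1)$. By (6),
$$\phi''(s)\le-\frac1{11\Lambda s}\qquad(e^{-2\Lambda}\le s\le M).$$
By (7), the initial value of $\Phi$ is at most $e^2(2Lk+1)\le20Lk$.

Consider an iteration that passes Step 1. Let $\Delta w_z$ be the change in $w_z$ before thresholding. It is $O_*(\sqrt\eta)$, and the law of $\theta$ is uniform up to a factor $1+O_*(\eta)$. Expanding Step 5 gives
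$$\mathbb E\Delta w_z=\eta L^{|z|}\bar f_z+O_*(\eta^{3/2}),\qquad\mathbb E(\Delta w_z)^2=\eta w_z^2\|\beta_z\|^2+O_*(\eta^{3/2}).$$
By (6) and (8), the clusters with $w_z<e^{-2\Lambda}$ contribute at most $1$ to $d$. Since $d>r_0$, the Cauchy–Schwarz inequality gives
$$\Lambda S\le\Lambda\sqrt{Md}\le\frac d{10^4\Lambda}.\tag{13}$$
Thresholding can only lower $\Phi$. So Taylor's theorem and Lemma 2.3(a) give, for large $C_1$,
$$\mathbb E\Delta\Phi\le\eta\Big(5e^2\Lambda S-\frac{d-1}{22\Lambda}\Big)+O_*(\eta^{3/2})\le-\frac{\eta d}{50\Lambda}.$$
Thus $\Phi$ is a nonnegative supermartingale, and the bound on $\mathbb E\sum\eta d$ follows.

If $\sum_zw_z>M$, then $\Phi\ge M^{1-1/\Lambda}\ge M/e\ge20Lk/\gamma$. By the maximal inequality, this ever happens with probability at most $\gamma$. Completing $\lceil1/\eta\rceil$ iterations forces $\sum\eta d\ge r_0$. By Markov's inequality, this also has probability at most $\gamma$. ∎

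#### 3.3.3 Performance Guarantees: Recovery

*Proof of Theorem 3.1.* We compare two joint laws of the history of the vectors $\theta$ and the current pair $(X,e)$. The first is produced by the algorithm. In the second, the history comes from the ideal chain, and $(X,e)$ has conditional law $\rho_{c,\mu}$.

Markov kernels contract total variation. By induction, the distance between the two laws at termination is at most the initial error plus the expected sum of the one-step errors *under the ideal chain*. The contributions are as follows.

- Initialization contributes at most $2\gamma$.
- Thresholding contributes at most $2\gamma$, by (9).
- The remainders in Lemma 3.2 total $O_*(\sqrt\eta)\le\gamma$.
- By (13) and Lemma 3.3, the other terms in Lemma 3.2 total at most $2.6\,kL^{-t}\le2\gamma$.

At a cost of $O(\gamma)$ in probability, we may therefore assume that the algorithm stops with $d\le r_0$ and $\sum_zw_z\le M$, and that $(X,e)\sim\rho_{c,\mu}$ given the history.

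Suppose that $\sigma>0$, and put $G=\Sigma(\Sigma+\sigma^2I)^{-1}$. Then
$$A(\hat X-X)=G(e-\mu)-(I-G)A(X-\bar X).$$
The two terms are independent and centered, and $\operatorname{Cov}(AX)\preceq\Sigma$. Hence
$$\mathbb E\|A(\hat X-X)\|^2\le\sigma^2\operatorname{tr}G^2+\operatorname{tr}[(I-G)^2\Sigma]=\sigma^2d\le\sigma^2r_0.$$
Subtracting $P$ from both vectors does not change the error. Fitting the heavy coordinates adds the projection of the original noise onto their span. This is orthogonal to the preceding error and has expected squared norm at most $4Lk\sigma^2$. Markov's inequality gives (a).

Suppose that $\sigma=0$. Then $y=AX$ lies in the span of $\{Az:c_z>0\}$, which has dimension at most $r_0$. So $\hat X$ exists and has at most $tr_0$ nonzero entries, and $\hat x$ fits the original measurements exactly.

Also $\mathbb E|X|=\sum_z|z|c_z\le M$. Thus $|X^0|+|P|\le M/\gamma$ except with probability $\gamma$. Both $x$ and $\hat x$ then have at most $tr_0+M/\gamma+4Lk\le r$ nonzero entries. This proves (a) and (b) in the noiseless case. It also proves (c), because $A(\hat x-x)=0$.

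The total failure probability is $O(\gamma)$, and rescaling $\gamma$ completes the proof. ∎

**Remark 3.4.** For $\sigma>0$, part (a) extends to arbitrary known laws on $[-R,R]$. Let $D$ be the largest column norm, and round $x$ to multiples of $\gamma\sigma/(ND)$. This moves $Ax$ by at most $\gamma\sigma$, and so changes the conditional law of $y$ by $O(\gamma)$. The theorem then applies with $n=O(N+N^2RD/(\gamma\sigma))$.

## 4 Iterative Reweighting: Unknown Amplitudes

Planting requires the law of the signal. In this section we omit it, and show that the dependence between atoms is negligible once about $k^2$ dimensions are available. The measurements are noiseless, $a_j$ denotes the $j$th column, and all parameters are defined afresh.

**Theorem 4.1.** *Let $x_j=\varepsilon_jv_j$, where $v$ is a fixed unknown vector with $1\le|v_j|\le R$. Let the $\varepsilon_j$ be independent Bernoulli variables with unknown means $q_j\le p_j$. Suppose that $p$ and $R$ are known, and put $k=\max\{1,\sum_jp_j\}$. Let $0<\gamma<1/2$. If every set of at most*
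$$C\gamma^{-2}k^2\log^{5/2}(N/\gamma)\log(2R)$$
*columns of $A$ is linearly independent, then $x$ can be recovered from $y=Ax$ with probability at least $1-\gamma$, using $\mathrm{poly}(m,N,\log 2R,1/\gamma)$ operations.*

### 4.1 Choosing the Weights

Put
$$\Lambda=2\log(N/\gamma),\qquad\zeta=\gamma/(k\Lambda),\qquad J=\lceil11\zeta e^\Lambda\rceil,\qquad\eta=\zeta/J.$$
Let $\mathcal G$ consist of the numbers $\pm(1+\Lambda^{-1/2})^i$, from $i=0$ to the first $i\ge1$ for which the modulus is at least $R$. Then $|\mathcal G|=O(\sqrt\Lambda\log2R)$. Put $r_0=22|\mathcal G|k\Lambda/(\zeta\gamma)$.

Project out the at most $k/\zeta$ heavy columns, which are now those with $p_j>\zeta$. Starting from $h_j=\tau_j=0$, repeat the following at most $J$ times.

1. For $u\in\mathcal G$, put $c_{ju}=p_j\exp(uh_j-u^2\tau_j/2)$. Call $(j,u)$ *active* if $c_{ju}\ge e^{-\Lambda-1}$. Let $w_j$ be the sum of $u^2c_{ju}$ over the active pairs $(j,u)$.
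2. Put $\Sigma=\sum_jw_ja_ja_j^T$. If its rank is at most $r_0$, stop. Solve the original system on the heavy columns and those with $w_j>0$.
3. Choose $B$ with $B^TB=\Sigma^+$. Put $b_j=\sqrt\eta Ba_j$ and $\xi=\sqrt\eta By+g$, with $g$ a fresh standard Gaussian vector. Add $\langle b_j,\xi\rangle$ to $h_j$ and $\|b_j\|^2$ to $\tau_j$.

### 4.2 Performance Guarantee

*Proof of Theorem 4.1.* The columns used in Step 2 have rank at most $2r_0$, so by hypothesis they are independent. It suffices to show that, with probability $1-O(\gamma)$, the algorithm stops and these columns include the support of $x$.

After stopping, set $b_j=0$ and continue to draw $\xi$, so that there are always $J$ iterations. Before stopping,
$$\sum_jw_jb_jb_j^T\preceq\eta I,\qquad\sum_jw_j\|b_j\|^2>\eta r_0.\tag{14}$$
Let $\mathbb P_0$ be the law under which the vectors $\xi$ are independent standard Gaussians. Each $c_{ju}$ is a $\mathbb P_0$-martingale.

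*Termination under $\mathbb P_0$.* Put $\alpha=1-1/(2\Lambda)$. One iteration multiplies $c_{ju}^\alpha$, in conditional expectation, by $\exp(-\alpha(1-\alpha)u^2\|b_j\|^2/2)$. For an active pair, (14) gives $u^2\|b_j\|^2\le1$. If also $c_{ju}\le1$, the expected decrease is at least $c_{ju}u^2\|b_j\|^2/(16\Lambda)$. If $c_{ju}>1$, then $c_{ju}u^2\|b_j\|^2\le\eta\le\eta c_{ju}$.

Hölder's inequality gives $\sum_jp_j^\alpha\le e^{1/4}k$. Summing over iterations,
$$\mathbb E_0\sum_i\sum_jw_j\|b_j\|^2\le|\mathcal G|k(16e^{1/4}\Lambda+\zeta)\le\gamma\zeta r_0.$$
By (14), the algorithm stops with $\mathbb P_0$-probability at least $1-\gamma$.

*The true amplitudes.* Let $\lambda_j(i)=q_j\exp(v_jh_j-v_j^2\tau_j/2)$ after $i$ iterations. Freeze this value at the first time when $\lambda_j<e^{-\Lambda}$ or $v_j^2\tau_j>8\Lambda$. Call $j$ *alive* before that time. Put $\beta_j(i)=v_jb_j$ while $j$ is alive, and $\beta_j(i)=0$ afterwards. Each $\lambda_j$ is a $\mathbb P_0$-martingale.

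Let $j$ be alive, and let $u,u'$ be consecutive grid points enclosing $v_j$. The value of $s\mapsto sh_j-s^2\tau_j/2$ at $v_j$ exceeds the larger of its values at $u,u'$ by at most $\tau_j(u-u')^2/8\le1$. So one of the two pairs has score at least $\lambda_j/e$ and is active. This gives $w_j\ge v_j^2\lambda_j/11>0$. Consequently
$$\sum_j\lambda_j\beta_j\beta_j^T\preceq11\eta I,\qquad\|\beta_j\|\le1,\qquad\sum_i\|\beta_j(i)\|^2\le9\Lambda.\tag{15}$$

The conditional covariance of the increments of $\lambda$ has entries $\lambda_j\lambda_l(e^{K_{jl}}-1)$, where $K_{jl}=\langle\beta_j,\beta_l\rangle$. On the alive indices, (15) says that $K\preceq11\eta\operatorname{diag}(1/\lambda_j)$. By the Schur product theorem and $K_{jj}\le1$, every positive integer entrywise power of $K$ obeys the same bound. The covariance is therefore at most $20\eta\operatorname{diag}(\lambda_j)$.

It follows that, for bounded coefficients $f_j$ known at time $i$,
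$$\mathbb E_0\Big(\sum_jf_j(\lambda_j(J)-\lambda_j(i))\Big)^2\le20\zeta\,\mathbb E_0\sum_jf_j^2\lambda_j(i).\tag{16}$$

Let $\mathcal A$ be the set of indices alive at time $J$. Define
$$Z=\sum_j(\lambda_j(J)-q_j),\qquad\Delta=\sum_{j\notin\mathcal A}\lambda_j(J),\qquad D=\sum_{i<J}\Big\|\sum_j\lambda_j(J)\beta_j(i)\Big\|^2.$$
We have $\mathbb E_0Z=0$, and (16) gives $\mathbb E_0Z^2\le20\gamma$.

To bound $D$, apply (16) to each coordinate of $\beta_j(i)$. By (15), $\|\sum_j\lambda_j\beta_j\|^2\le11\eta\sum_j\lambda_j$. The martingale property gives $\mathbb E_0\sum_i\lambda_j(i)\|\beta_j(i)\|^2\le9\Lambda q_j$. Hence
$$\mathbb E_0D\le11\zeta k+180\zeta k\Lambda\le191\gamma.$$

Indices frozen because of a small score contribute at most $Ne^{-\Lambda}$ to $\Delta$. For the others, use $\lambda\le\lambda^2+\sqrt\lambda$. The process $\sqrt{\lambda_j(i)}\exp(\frac18\sum_{l<i}\|\beta_j(l)\|^2)$ is a martingale starting at a value at most one. Together with (16), this gives
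$$\mathbb E_0\Delta\le2Ne^{-\Lambda}+\sum_j(q_j^2+20\zeta q_j)\le23\gamma/\Lambda.$$
Let $E$ be the event that the algorithm stops and $\Lambda\Delta\le1$. Then $\mathbb P_0(E^c)\le24\gamma$.

*Change of measure.* Replace the $\varepsilon_j$ by independent Poisson variables $\nu_j$ with the same means. The standard coupling changes probabilities by at most $\sum_jq_j^2\le\gamma$.

On the event $\operatorname{supp}\nu\subseteq\mathcal A$, the likelihood of the vectors $\xi$ relative to $\mathbb P_0$ is $e^{-W(\nu)}\prod_j(\lambda_j(J)/q_j)^{\nu_j}$, where
$$W(\nu)=\frac12\sum_{i<J}\Big(\Big\|\sum_j\nu_j\beta_j(i)\Big\|^2-\sum_j\nu_j\|\beta_j(i)\|^2\Big).$$
Summing over $\nu$ yields
$$\mathbb P(E,\ \operatorname{supp}\nu\subseteq\mathcal A)=\mathbb E_0\big[\mathbf 1_E\,e^{Z-\Delta}\,\mathbb E'e^{-W(\nu')}\big],$$
where under $\mathbb E'$ the $\nu'_j$ are independent Poisson variables with means $\lambda_j(J)\mathbf 1_{j\in\mathcal A}$. By (15),
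$$\mathbb E'W=\frac12\sum_{i<J}\Big\|\sum_{j\in\mathcal A}\lambda_j(J)\beta_j(i)\Big\|^2\le D+9\Lambda\Delta^2.$$
By Jensen's inequality and $e^s\ge1+s$, the probability above is at least
$$\mathbb E_0[\mathbf 1_E(1+Z-10\Delta-D)].$$
Finally, $|\mathbb E_0\mathbf 1_EZ|=|\mathbb E_0\mathbf 1_{E^c}Z|\le22\gamma$ by Cauchy–Schwarz. The probability is thus at least $1-500\gamma$.

Every index in $\mathcal A$ has positive weight when the algorithm stops. Rescaling $\gamma$ completes the proof. ∎

## 5 Conclusion and Future Directions

For signals with independent entries and known finite-valued laws, adaptive weights replace the RIP by linear independence, at a cost of a factor $k^{1/t}$ and logarithms. They also give nearly optimal prediction error for every matrix. Our weights depend on the measurements and, in Section 3, are attached to clusters of atoms. The following questions remain open.

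1. Can the level $k\,\mathrm{polylog}(n)$ be reached at polynomial rather than quasi-polynomial cost?
2. Does nearly linear exact recovery hold for unknown real amplitudes?
3. For an arbitrary matrix in general position, can a single weight vector, chosen before seeing $y$, make weighted $\ell_1$ minimization succeed on random signals of sparsity polynomial in $m/\log N$?

## References

[1] J. Jo. Iterative hard thresholding for weighted sparse approximation. arXiv:1312.3582.

[2] H. Rauhut and R. Ward. Interpolation via weighted $\ell_1$ minimization. arXiv:1308.0759.

[3] M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi. Analyzing weighted $\ell_1$ minimization for sparse recovery with nonuniform sparse models. arXiv:1009.3525.

[4] S. Misra and P. A. Parrilo. Weighted $\ell_1$-minimization for generalized non-uniform sparse model. arXiv:1301.1327.

[5] A. Flinth. Optimal choice of weights for sparse recovery with prior information. arXiv:1506.09054.

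[6] B. Bah and R. Ward. The sample complexity of weighted sparse approximation. arXiv:1507.06736.

[7] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.* 24, 1995.

[8] J. A. Tropp. On the conditioning of random subdictionaries. *Appl. Comput. Harmon. Anal.* 25, 2008.

[9] E. J. Candès and Y. Plan. Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.* 37, 2009.

[10] G. Chandrasekaran, R. Meka and K. Stavropoulos. Sparse linear regression is easy on random supports. Preprint, 2025.

[11] J. Kelner, F. Koehler, R. Meka and D. Rohatgi. On the power of preconditioning in sparse linear regression. *FOCS*, 2021.

[12] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.

[13] Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.

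[14] D. P. Wipf and B. D. Rao. Sparse Bayesian learning for basis selection. *IEEE Trans. Signal Process.* 52, 2004.

[15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

[16] G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.
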